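# Multi-Agent Contract Design with Private Types beyond Small Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian hidden-action problems in which $n$ agents with private types jointly determine an outcome and all payments must be non-negative. For this model, Cacciamani, Bernasconi, Castiglioni and Gatti compute almost optimal dominant-strategy contracts in time exponential in $n$. They also show that their reduction to a single agent fails under limited liability. We give two reductions that keep limited liability.

The first is almost lossless and allows arbitrary externalities and correlated types. It assumes that no action can be imitated by a cheaper mixture of actions, and it uses two oracles: one maximizes virtual welfare, and one finds informative action profiles. With at most $T$ types and $\ell$ actions per agent, a dominant-strategy randomized contract within an additive $\varepsilon$ of the optimum can be run in time $(|I|/\varepsilon)^{\mathrm{poly}(T,\log(n\ell),1/\varepsilon)}$, where $|I|$ is the size of a succinct instance. For fixed $T$ and $\varepsilon$, this is quasi-polynomial. The number of types is a real obstacle: with polynomially many independent types, it is PSPACE-hard to distinguish an optimum close to $1$ from one close to $0$.

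The second reduction allows any number of types and assumes subadditive rewards that do not depend on the types of idle agents. A prior-free lottery over affine limited-liability contracts extracts a $\delta/(1+\delta)$ fraction of the social welfare with costs multiplied by $7n(1+\delta)$. Without subadditivity, no multiplier suffices, even for randomized contracts.

## 1 Introduction

A principal who hires a team typically observes neither how capable its members are nor what they do. She observes a joint outcome, and she can reward the agents but cannot fine them. Her contract must elicit private information, coordinate the team, and discourage free riding [Holmström, 1982].

Cacciamani et al. [2024] formulate this problem for arbitrary action sets and arbitrary outcome distributions. They study *randomized contracts*, in which the principal privately recommends correlated actions and makes payments depend on the whole profile of recommendations. Without private types, they also reduce the team to a single agent whose *virtual costs* are $n$ times the true ones.

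Their Bayesian results leave two gaps. First, their algorithm solves a linear program with variables for every type profile and every action profile, so it applies only to small teams. Second, their reduction breaks down, and they recover its welfare guarantee only by allowing negative payments. We therefore ask:

1. *Can an almost optimal contract be run without enumerating the profiles of the team?*
2. *Which feature of the problem makes it hard?*
3. *When can the virtual social welfare be extracted under limited liability?*

### 1.1 Our Contributions

Our main result answers the first question (Theorem 4.1). Suppose that no action can be imitated by a cheaper mixture of actions. We reduce the design problem to single-agent contract problems and to welfare maximization with additive virtual costs. The contract is exactly incentive compatible, satisfies limited liability, and loses an additive $\varepsilon$. Given the oracles of Section 2.2, it runs in time
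$$
(|I|/\varepsilon)^{O\left(T^8\varepsilon^{-4}\log^4(n\ell/\varepsilon)\right)} .
$$
Thus the exponential dependence moves from the size of the team to the number of types of one agent.

The proof has two parts. Rare secret recommendations remove the externalities from the incentive constraints, leaving an exponentially large concave program. We then solve this program by an iteration that needs few rounds. In each round, a type profile exchanges information only with profiles that differ in one agent's type. The contract can therefore be evaluated by exploring a small neighborhood of the reported profile.

Next, we show that the number of types is a real barrier (Theorem 5.1). With polynomially many independent types, which may affect the outcome distribution, it is PSPACE-hard to distinguish optimal utility at least $1-\delta$ from optimal utility at most $\delta$. This holds under the same assumption on actions, whereas both oracles can be implemented with an NP oracle.

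Finally, we answer the third question for teams with subadditive rewards in which the types of idle agents do not affect the reward (Theorem 6.1). The guarantee that Cacciamani et al. obtain with negative payments holds under limited liability once their virtual costs are multiplied by $7$. The contract needs no prior and makes at most $n+1$ calls to the welfare oracle. Without subadditivity, we extend their impossibility result from deterministic to randomized contracts (Proposition 6.1).

Theorem 4.1 is a complexity result rather than a practical procedure. Its exponent is large, and, like the contracts of Cacciamani et al., ours may make very large payments with very small probability. We do not know whether polynomial time is possible for fixed $T$ and $\varepsilon$.

### 1.2 Related Works

**Works on Single-Agent Contract Design.** Guruganesh et al. [2021] show that deterministic contracts are hard to optimize when the agent has a private type. Castiglioni et al. [2023a] show that almost optimal menus of randomized contracts can be computed efficiently. Alon et al. [2023] analyze linear contracts with single-dimensional types.

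**Works on Multi-Agent Contract Design.** Babaioff et al. [2012] and Dütting et al. [2023, 2025] study succinct teams without private types. Castiglioni et al. [2023b] allow types when each agent produces an individual outcome. Bollini et al. [2026] point to the exponential representation of Cacciamani et al. [2024] as a limitation. They solve the assignment of one task for any number of agents, and of several tasks for a constant number. The idea of monitoring agents through rare secret recommendations, used in Section 3, is due to Rahman and Obara [2010] and Rahman [2012].

**Works on Mechanism Design and Local Algorithms.** Alaei et al. [2012] and Cai et al. [2012] reduce optimal auctions to single-agent problems and to virtual welfare maximization, respectively. They work with interim allocation rules, which capture Bayesian but not dominant-strategy constraints. Dobzinski et al. [2011] optimize dominant-strategy auctions when the prior's support is listed.

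Our algorithm is in the spirit of local and parallel solvers for positive linear programs [Kuhn et al., 2006; Allen-Zhu and Orecchia, 2015], simulated as in Parnas and Ron [2007]. Our program is not a packing program, since a joint reward is traded against individual payments. We combine multiplicative updates in the style of Kivinen and Warmuth [1997] and Plotkin et al. [1995] with a sparsity property of contracts. Our hardness proof uses the protocol of Shamir [1992] and Shen [1992], and it is inspired by no-signaling proof systems [Ito et al., 2009]. Section 6 builds on Groves [1973] and on the affine contracts of Cacciamani et al.

## 2 Preliminaries

We use the Bayesian model of Cacciamani et al. [2024]. There is a set $N$ of $n\ge2$ agents. Agent $i$ has a set $\Lambda_i$ of at most $T$ types and a set $A_i$ of at most $\ell$ actions. We write $\Lambda=\prod_i\Lambda_i$ and $\mathcal A=\prod_iA_i$. The type profile $\lambda$ is drawn from an arbitrary prior $G$.

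Type $\theta$ of agent $i$ has cost $c_i^\theta(b)\in[0,1]$ for action $b$. A *null action* $a^\circ$ has cost zero for every type. Profiles $\lambda$ and $a$ determine a distribution $F_a^\lambda$ over a finite set $\Omega$ of outcomes. Outcome $\omega$ has reward $r_\omega\in[0,1]$, and $R^\lambda(a)=\sum_\omega F^\lambda_a(\omega)r_\omega$ is the expected reward.

### 2.1 Contract Design

**Randomized contracts.** The principal commits to a pair $(\mu,\pi)$. When the agents report $\lambda$, she draws $a\sim\mu^\lambda$ and tells each agent $i$ only $a_i$. The agents then choose their actions. If the outcome is $\omega$, agent $i$ receives $\pi_a^{\lambda,i}(\omega)\ge0$. Non-negativity is *limited liability* (LL), and we require it throughout. A contract is *deterministic* if each $\mu^\lambda$ is a point mass.

**Lines and menus.** A *line* $L=(i,\lambda_{-i})$ fixes an agent and the types of the others. It contains the profiles $(\theta,\lambda_{-i})$ for $\theta\in\Lambda_i$. Let $G(L)$ be their total probability, so that $\sum_LG(L)=n$.

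A *menu* on $L$ is a pair $(x,z)$, where $x(\theta,\cdot)$ is a distribution over $A_i$ for each $\theta$, and $z(\theta,b,a_{-i},\omega)\ge0$. A contract induces the menu
$$
x(\theta,b)=\sum_{a_{-i}}\mu^{(\theta,\lambda_{-i})}(b,a_{-i}),\qquad
z(\theta,b,a_{-i},\omega)=\mu^{(\theta,\lambda_{-i})}(b,a_{-i})\,\pi^{(\theta,\lambda_{-i}),i}_{(b,a_{-i})}(\omega).
$$
If type $\theta$ reports $\theta'$ and plays $b'$ when recommended $b$, his unnormalized utility is
$$
U(\theta\to\theta',b\to b')=\sum_{a_{-i},\omega}z(\theta',b,a_{-i},\omega)F^{(\theta,\lambda_{-i})}_{(b',a_{-i})}(\omega)-x(\theta',b)\,c_i^\theta(b').
$$
The menu is *incentive compatible* (IC) if
$$
\sum_bU(\theta\to\theta,b\to b)\ \ge\ \sum_b\max_{b'}U(\theta\to\theta',b\to b')\qquad\text{for all }\theta,\theta'. \tag{1}
$$
Taking $\theta'=\theta$ shows that each recommendation is a best response. The *payment* of the menu is
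$$
P(z)=\sum_\theta G(\theta,\lambda_{-i})\sum_{b,a_{-i},\omega}z(\theta,b,a_{-i},\omega)F^{(\theta,\lambda_{-i})}_{(b,a_{-i})}(\omega).
$$
The IC menus form a polyhedron. It contains the *null menu*, which recommends $a^\circ$ and pays nothing.

Following Cacciamani et al., a contract is *dominant-strategy incentive compatible* (DSIC) if it induces an IC menu on every line. That is, truthfulness and obedience are optimal whatever the types of the other agents, provided that they are truthful and obedient. We write $\mathrm{Opt}$ for the supremum of the principal's expected utility, reward minus payments, over DSIC contracts.

### 2.2 Succinct Instances

An instance $I$ lists the sets $\Lambda_i$, $A_i$ and $\Omega$, the costs and the rewards. The rational numbers $G(\lambda)$ and $F_a^\lambda(\omega)$ are given by circuits. We use two oracles.

- The *welfare oracle* receives $\lambda$ and virtual costs $y_i:A_i\to\mathbb Q_+$. It returns a profile $a$ maximizing $R^\lambda(a)-\sum_iy_i(a_i)$.
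- The *monitoring oracle* receives a line $(i,\lambda_{-i})$, an outcome $\omega$ and rational weights $y(\theta,b)$. It returns a profile $a_{-i}$ maximizing $\sum_{\theta,b}y(\theta,b)F^{(\theta,\lambda_{-i})}_{(b,a_{-i})}(\omega)$.

Neither oracle involves incentives or the prior. For example, dynamic programming implements both in polynomial time when $F_a^\lambda$ depends only on a total output $\sum_io_i(\lambda_i,a_i)$, with given polynomially bounded integers $o_i(\theta,b)$.

**Assumption 2.1 (No dominated actions).** *For every $\lambda$, $i$ and $b\in A_i$, no mixture of actions of agent $i$ is strictly cheaper than $b$ for type $\lambda_i$ and induces, under $\lambda$, the same outcome distribution as $b$ against every $a_{-i}$.*

With two actions, this only asks that the costly action affect the outcome against some $a_{-i}$, at each type profile.

### 2.3 Virtual Social Welfare

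For $S\subseteq N$, let $a_S$ be the profile obtained from $a$ by giving the null action to all agents outside $S$. For $\alpha>0$, define
$$
\mathrm{Sw}^\alpha_S(\lambda)=\max_{a\in\mathcal A}\Big\{R^\lambda(a_S)-\alpha\sum_{i\in S}c_i^{\lambda_i}(a_i)\Big\}.
$$
The *$\alpha$-virtual social welfare* is $\mathrm{Sw}^\alpha=\mathbb E_{\lambda\sim G}[\mathrm{Sw}_N^\alpha(\lambda)]$.

## 3 Removing Externalities through Randomization

A menu describes a single-agent problem in which the pair $(a_{-i},\omega)$ acts as the outcome. We show that the menus of different agents can be chosen separately, and that they interact only through the reward.

For a line $L$, define the polyhedron
$$
\mathcal M_L=\{(x,p)\ge0:\ \text{some IC menu }(x',z)\text{ on }L\text{ has }x\le x'\text{ and }P(z)\le p\}.
$$
It contains $(0,0)$. Consider now a vector $x\ge0$ with one coordinate for each triple $j=(\lambda,i,b)$. Each coordinate belongs to one profile, $\lambda$, and to one line, $(i,\lambda_{-i})$. We write $x_L$ for the coordinates of line $L$. The weighted reward available at $\lambda$ is
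$$
V_\lambda(x)=G(\lambda)\max\Big\{\sum_a\nu(a)R^\lambda(a):\ \nu\ge0,\ \sum_a\nu(a)\le1,\ \sum_{a:a_i=b}\nu(a)\le x_{\lambda,i,b}\ \ \forall i,b\Big\}.
$$
This function is concave and non-decreasing, with values in $[0,G(\lambda)]$. Hence $V=\sum_\lambda V_\lambda$ has values in $[0,1]$, and $V(\gamma x)\ge\gamma V(x)$ for $\gamma\in[0,1]$. We study the program
$$
\max\ V(x)-\sum_Lp_L\qquad\text{s.t.}\qquad(x_L,p_L)\in\mathcal M_L\quad\text{for every line }L. \tag{2}
$$

**Lemma 3.1.** *Every DSIC contract yields a feasible solution of (2) whose value is at least the contract's utility. Conversely, under Assumption 2.1 and for any $\varepsilon\in(0,1)$, a feasible solution of value $v$ yields a DSIC contract with utility at least $v-2\varepsilon$. The behavior of this contract at $\lambda$ depends on the solution only through the $n$ lines containing $\lambda$.*

Intuitively, Constraint (1) involves the recommendations of the other agents only through the products $z=\mu\pi$. Once every action profile has positive probability, any $z$ can be realized by scaling the payments.

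## 4 Finding Approximately Optimal Contracts for Large Teams

Program (2) is too large to write down, so we solve it locally. The difficulty is that the total reward is at most $1$, while any one of the $n$ agents may be essential. We cannot afford a constant additive error per agent, and we do not know in advance the scale of each agent's payments and recommendation probabilities.

Throughout this section, Assumption 2.1 holds, $1/\varepsilon\ge2$ is an integer, and
$$
H=\lceil\log_2(n/\varepsilon)\rceil,\qquad D=T(T+2).
$$
Lines with $G(L)=0$ receive $(x_L,p_L)=(0,0)$ and are ignored. This does not affect $V$.

### 4.1 Rescaling the Single-Agent Problems

We group menus by their payment. For each *level* $k\in\{1,\dots,H\}$, let $B_{L,k}=2^{-k}G(L)$ and
$$
\mathcal M_{L,k}=\{(x,p)\in\mathcal M_L:\ B_{L,k}\le p\le2B_{L,k}\}.
$$
For a coordinate $j$ of $L$, let $u_{j,k}$ be the maximum of $x_j$ over this polytope. In these units, only a few actions can be used at once, however many are available.

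**Lemma 4.1.** *Every $u_{j,k}$ is positive. If $L$ is a line of agent $i$, $\lambda\in L$ and $(x,p)\in\mathcal M_{L,k}$, then*
$$
\sum_{b\in A_i}\frac{x_{\lambda,i,b}}{u_{(\lambda,i,b),k}}\le T+2.
$$

We introduce a variable $s_v\ge0$ for each pair $v=(j,k)$ and set $x_j(s)=\sum_ku_{j,k}s_{j,k}$. We call $s$ *admissible* if
$$
\sum_bs_{(\lambda,i,b),k}\le T+2\qquad\text{for all }\lambda,i,k.
$$
Each profile can enforce this condition on its own. It implies $\|s_{L,k}\|_1\le D$, where $s_{L,k}$ collects the variables of line $L$ at level $k$.

### 4.2 Solving a Relaxation with Tolls

We temporarily let a line use menus with total weight $t$ rather than $1$, and we charge a *toll* $w_L\ge0$ per unit of weight. The resulting cost at level $k$ is
$$
C_{L,k}(s)=\min\Big\{p+w_Lt:\ t\ge0,\ \big((u_{j,k}s_{j,k})_{j\text{ of }L},\,p\big)\in t\,\mathcal M_{L,k}\Big\}. \tag{3}
$$
The relaxed objective is $\Phi_w(s)=V(x(s))-\sum_{L,k}C_{L,k}(s)$.

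For a variable $v$ of line $L$ and level $k$, let $m_v=2(B_{L,k}+w_L)$. This bounds the cost of one unit of $v$. To bound the gradients, we let each profile buy missing units at that price:
$$
\widehat V_\lambda(s)=\max_{s'\text{ admissible}}\Big\{V_\lambda(x(s'))-\sum_{v\text{ of }\lambda}m_v(s'_v-s_v)^+\Big\}. \tag{4}
$$
Only the variables of $\lambda$ appear in (4). Let $\widehat\Phi_w=\sum_\lambda\widehat V_\lambda-\sum_{L,k}C_{L,k}$.

**Inner loop.** Let $\eta=\varepsilon/(4D)$ and $K=\lceil(1+\log_2(n\ell H))/\eta^2\rceil$. Start from $s_v=1/(n\ell H)$ and repeat $K$ times:

1. Solve (3) on each line and (4) at each profile, and record the maximizer $s'$.
2. Combine the dual solutions into a supergradient $(m_vg_v)_v$ of $\widehat\Phi_w$ at $s$.
3. Replace each $s_v$ by $s_v(1+\eta g_v)$.

Return the average $\bar s$ of the recorded vectors $s'$.

**Lemma 4.2.** *Let $|w|=\sum_Lw_L$. The vector $\bar s$ is admissible, and*
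$$
\Phi_w(\bar s)\ge\mathrm{Opt}-4\varepsilon-(1+\varepsilon)|w|.
$$
*Moreover, every minimizer in (3) at $\bar s$ has $t\le2D$.*

### 4.3 Adjusting the Tolls

By Lemma 4.2, no line uses total weight above $2DH$. This allows us to enforce the weight constraints in few phases.

**Outer loop.** Let $\eta'=\varepsilon/(2DH)^2$ and $J=H/(\varepsilon\eta')$. Start from $w_L=H\,G(L)/n$ and repeat for $J$ phases:

1. Run the inner loop and set $x=x(\bar s)$.
2. On each line, let $(p_L,t_L)$ be the sum over the levels of the minimizers in (3) at $\bar s$.
3. Replace each $w_L$ by $w_L\big(1+\eta'(t_L-1-\varepsilon)\big)$.

Let $(\bar x,\bar p,\bar t)$ be the averages over the phases. A line outputs $(0,0)$ if $\bar t_L>1+3\varepsilon$, and $(\bar x_L,\bar p_L)/(1+3\varepsilon)$ otherwise.

**Lemma 4.3.** *The output is feasible for (2) and has value at least $\mathrm{Opt}-8\varepsilon$.*

Each step on a line reads only the lines that meet it. Simulating the two loops around the reported profile gives our main result.

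**Theorem 4.1.** *Under Assumption 2.1, for every $\varepsilon\in(0,1)$ there is a DSIC randomized contract with utility at least $\mathrm{Opt}-\varepsilon$ and the following property. Given the instance, $\varepsilon$ and a reported profile $\lambda$, a deterministic algorithm with the two oracles computes a description of $(\mu^\lambda,\pi^\lambda)$ in time*
$$
(|I|/\varepsilon)^{O\left(T^8\varepsilon^{-4}\log^4(n\ell/\varepsilon)\right)}.
$$
*Recommendations can be sampled, and payments evaluated, efficiently from this description.*

## 5 The Hardness of Many Types

We now show that the dependence on $T$ cannot be made polylogarithmic in the exponent.

**Theorem 5.1.** *For every fixed $\delta\in(0,1/2)$, it is PSPACE-hard to distinguish succinct instances with $\mathrm{Opt}\ge1-\delta$ from those with $\mathrm{Opt}\le\delta$. This holds with independent types and under Assumption 2.1.*

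In the reduction, types supply the challenges of an interactive proof, and actions supply the prover's messages. The principal sees all reports, so she could adapt a message to its own challenge. However, each additional message used on a line creates an information rent for a different rare type. These rents make cheating unprofitable.

**Corollary 5.1.** *Suppose that an algorithm with the two oracles samples, in quasi-polynomial time, the recommendations of a DSIC contract with utility at least $\mathrm{Opt}-1/4$, on every instance satisfying Assumption 2.1. Then every problem in PSPACE can be solved in randomized quasi-polynomial time with an NP oracle.*

## 6 Extracting the Virtual Social Welfare with Limited Liability

With many types, we turn to simple contracts and to the virtual social welfare. Assumption 2.1 is not needed in this section. Cacciamani et al. show that deterministic LL contracts may extract none of this benchmark. Randomization alone does not help.

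**Proposition 6.1.** *For every $\alpha\ge1$, there is an instance with two agents and independent types in which $\mathrm{Sw}^\alpha>0$ and $\mathrm{Opt}=0$.*

The instance has strongly complementary agents. The obstruction disappears when complementarities are excluded.

**Assumption 6.1 (Subadditive team).** *For all $\lambda$, $a$ and $S\subseteq N$, we have $R^\lambda(a_\emptyset)=0$ and $R^\lambda(a)\le R^\lambda(a_S)+R^\lambda(a_{N\setminus S})$. Moreover, $R^\lambda(a_S)$ does not depend on the types of agents outside $S$.*

Fix $\delta>0$, and let $\rho=1/(7(1+\delta))$ and $\alpha_S=|S|/\rho$. For a nonempty set $S$, the deterministic contract $\Gamma_S$ recommends a profile $a=a_S$ attaining $\mathrm{Sw}_S^{\alpha_S}(\lambda)$. It pays nothing to agents outside $S$, and it pays each $i\in S$
$$
\frac{r_\omega}{\alpha_S}+\frac{3}{\alpha_S}\,\mathrm{Sw}_{S\setminus\{i\}}^{2\alpha_S/3}(\lambda)-\sum_{j\in S\setminus\{i\}}c_j^{\lambda_j}(a_j). \tag{5}
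$$
The first and last terms form the affine contract of Cacciamani et al. The middle term is a salary that does not depend on the agent's own report.

Split $N$ recursively into two parts whose sizes differ by at most one, stopping at singletons. This gives a binary tree of sets. Write $Y_S=\mathrm{Sw}_S^{\alpha_S}(\lambda)$.

**Lemma 6.1.** *Under Assumption 6.1, for every set $S$ in the tree, $\Gamma_S$ is DSIC and satisfies LL. At every $\lambda$, it gives the principal utility at least*
$$
(1-\rho)Y_S-3\rho\sum_{S'\text{ child of }S}Y_{S'}.
$$

The salaries can far exceed the reward, so $\Gamma_S$ may lose money. However, a large salary bill certifies that a smaller team is profitable. We hire the smaller teams just often enough to cover the bill.

Let $\beta=3\rho/(1-\rho)<1/2$. Before collecting reports, select each set $S$ of depth $d$ with probability $(1-2\beta)\beta^d$ and run $\Gamma_S$. With the remaining probability, recommend null actions and pay nothing.

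**Theorem 6.1.** *Under Assumption 6.1, this lottery over deterministic DSIC contracts satisfies LL. At every type profile $\lambda$, it gives the principal expected utility at least*
$$
\frac{\delta}{1+\delta}\,\mathrm{Sw}_N^{7n(1+\delta)}(\lambda).
$$
*It does not use the prior, and it makes at most $n+1$ calls to the welfare oracle.*

By averaging, for every prior some deterministic DSIC contract with LL earns $\frac{\delta}{1+\delta}\mathrm{Sw}^{7n(1+\delta)}$. For deterministic contracts, the multiplier cannot be reduced to $n^{1-\Omega(1)}$, even with additive rewards and no private types [Cacciamani et al., 2024, Section 4].

## A Proofs Omitted from Section 3

**Proof of Lemma 3.1.** Given a DSIC contract, take its induced menus and set $p_L=P(z)$. Then $\sum_Lp_L$ is the total expected payment, and $\nu=\mu^\lambda$ is feasible in the definition of $V_\lambda$. This proves the first claim.

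*A menu with full support.* Fix a line $L=(i,\lambda_{-i})$ and a pair $(\theta,b)$. Let $f_{b'}$ be the vector $\big(F^{(\theta,\lambda_{-i})}_{(b',a_{-i})}(\omega)\big)_{a_{-i},\omega}$. We claim that some $\zeta\ge0$ satisfies
$$
\langle\zeta,f_b-f_{b'}\rangle\ge c_i^\theta(b)-c_i^\theta(b')\qquad\text{for all }b'.
$$
Otherwise, Farkas' lemma gives a mixture $\sigma$ that is strictly cheaper than $b$ and has $f_b\le\sum_{b'}\sigma(b')f_{b'}$. Both sides have the same sum of entries, so they are equal. This contradicts Assumption 2.1.

Now use the same $\zeta$ after every report, and recommend a best response of the reported type, choosing $b$ for type $\theta$. This menu is IC. Averaging over all pairs $(\theta,b)$ gives an IC menu $(x^+,z^+)$ with $x^+>0$ in every coordinate.

*Mixing.* Let $(x',z')$ witness $(x_L,p_L)\in\mathcal M_L$. Put $\xi=\varepsilon G(L)/(G(L)+nP(z^+))$ if $G(L)>0$, and $\xi=\varepsilon$ otherwise. Then $0<\xi\le\varepsilon$. The menu
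$$
(x'',z'')=(1-\xi)(x',z')+\xi(x^+,z^+)
$$
is IC and has payment at most $p_L+\varepsilon G(L)/n$. It satisfies $x''>(1-\varepsilon)x_L$ in every coordinate.

*Coupling.* At a profile $\lambda$, let $\nu$ attain $V_\lambda((1-\varepsilon)x)$. The residuals
$$
e_i(b)=x''_{\lambda,i,b}-\sum_{a:a_i=b}\nu(a)
$$
are positive. For each $i$, they sum to the same number $e=1-\sum_a\nu(a)$. Define
$$
\mu^\lambda(a)=\nu(a)+e\prod_{i\in N}\frac{e_i(a_i)}{e},\qquad
\pi_a^{\lambda,i}(\omega)=\frac{z''(\lambda_i,a_i,a_{-i},\omega)}{\mu^\lambda(a)},
$$
where $z''$ is taken from the line $(i,\lambda_{-i})$. The distribution $\mu^\lambda$ has full support and marginals $x''$. The contract thus induces exactly $(x'',z'')$ on each line, so it is DSIC. Its expected reward is at least $V((1-\varepsilon)x)\ge V(x)-\varepsilon$, and its expected payment is at most $\sum_Lp_L+\varepsilon$. ∎

## B Proofs Omitted from Section 4

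**Proof of Lemma 4.1.** Mixing the null menu with a small weight of the menu $(x^+,z^+)$ from Appendix A shows that $u_{j,k}>0$.

Let $(x',z)$ witness $(x,p)\in\mathcal M_{L,k}$, and put $\theta=\lambda_i$. For each $b$ with $x'(\theta,b)>0$, multiply both $x'(\theta,b)$ and $z(\theta,b,\cdot,\cdot)$ by a variable $\gamma_b\ge0$. Leave all other entries unchanged. Require the following $T+2$ affine functions of $\gamma$ to keep their values at $\gamma=\mathbf 1$:

- the total probability $\sum_bx'(\theta,b)$;
- the payment $P(z)$;
- for each type $\theta''$, the utility $\sum_b\max_{b'}U(\theta''\to\theta,b\to b')$ from reporting $\theta$.

Scaling preserves obedience to each recommendation. Hence both sides of every constraint (1) are unchanged, and each feasible $\gamma$ gives an IC menu with the same payment. In particular, $\gamma_bx'(\theta,b)\le u_{(\lambda,i,b),k}$.

The feasible vectors $\gamma$ form a polytope, which is bounded by the first equation. Each vertex has at most $T+2$ nonzero entries, and so satisfies $\sum_b\gamma_bx'(\theta,b)/u_{(\lambda,i,b),k}\le T+2$. By convexity, the inequality holds at $\gamma=\mathbf1$. The claim follows since $x\le x'$. ∎

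**Proof of Lemma 4.2.**

*Properties of the costs.* The triples $(x,p,t)$ with $(x,p)\in t\mathcal M_{L,k}$ form a polyhedral cone, which is downward closed in $x\ge0$. Hence $C_{L,k}$ is sublinear and non-decreasing. One unit of variable $v$ can be supplied with $t=1$ and $p\le2B_{L,k}$. It follows that
$$
C_{L,k}(s')\le C_{L,k}(s)+\sum_{v\text{ of }(L,k)}m_v(s'_v-s_v)^+. \tag{6}
$$
Every feasible point of (3) has cost at least $(B_{L,k}+w_L)t$. By (6), the optimal cost is at most $2(B_{L,k}+w_L)\|s_{L,k}\|_1$. Therefore, a minimizer at an admissible vector has $t\le2D$. The vector $\bar s$ is admissible because it is an average of admissible vectors.

The function $\widehat V_\lambda$ is concave, non-decreasing, and $m_v$-Lipschitz in coordinate $v$. At a positive vector $s$, its supergradients and the subgradients of $C_{L,k}$ thus have their $v$-th entries in $[0,m_v]$. Hence $|g_v|\le1$, and the iterates remain positive. By (6), the maximizer $s'$ recorded at $s$ satisfies
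$$
\Phi_w(s')\ge\widehat\Phi_w(s). \tag{7}
$$

*A comparison point.* Take a DSIC contract with utility at least $\max\{\mathrm{Opt}-\varepsilon,0\}$. Its expected payment is at most $1$. Let $(x^*,p^*)$ be the corresponding solution of (2), and modify it as follows.

If $p_L^*>G(L)$, replace $(x_L^*,p_L^*)$ by $(0,0)$. This lowers $V$ by at most $G(L)$, so it does not lower the objective. Then raise each $p_L^*$ to at least $2^{-H}G(L)$, at a total cost of at most $2^{-H}n\le\varepsilon$. Now
$$
V(x^*)-\sum_Lp_L^*\ge\mathrm{Opt}-2\varepsilon,\qquad\sum_Lp_L^*\le2,
$$
and each line has a level $k$ with $(x_L^*,p_L^*)\in\mathcal M_{L,k}$. Set $s^*_{j,k}=x^*_j/u_{j,k}$ at that level and $s^*_{j,k}=0$ at the others. Then $s^*\le1$, and $s^*$ is admissible by Lemma 4.1. Using $t=1$ in (3) at the chosen level gives
$$
\widehat\Phi_w(s^*)\ge\Phi_w(s^*)\ge\mathrm{Opt}-2\varepsilon-|w|. \tag{8}
$$

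Let $Q=2D(2+|w|)$. Since $B_{L,k}\le p_L^*$ at the chosen level, we have $\sum_vm_vs_v^*\le Q$. Each line has at most $T\ell$ variables per level, and $\sum_{L,k}B_{L,k}\le n$. The initial vector $s^1$ therefore satisfies
$$
\sum_vm_vs^1_v\le\frac{2T\ell\,(n+H|w|)}{n\ell H}\le Q.
$$

*The potential.* Let $\Psi(s)=\sum_vm_v(s_v-s_v^*\ln s_v)$. It is non-negative because $0\le s^*\le1$, and $\Psi(s^1)\le Q(1+\ln(n\ell H))$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and then concavity,
$$
\begin{aligned}
\Psi(s^{\tau+1})-\Psi(s^\tau)&\le\eta\sum_vm_vg_v(s_v^\tau-s_v^*)+\eta^2Q\\
&\le-\eta\big(\widehat\Phi_w(s^*)-\widehat\Phi_w(s^\tau)\big)+\eta^2Q.
\end{aligned}
$$
Summing over the $K$ steps gives
$$
\widehat\Phi_w(s^*)-\frac1K\sum_{\tau=1}^K\widehat\Phi_w(s^\tau)\le\frac{Q(1+\ln(n\ell H))}{\eta K}+\eta Q\le2\eta Q=\varepsilon(2+|w|).
$$
The lemma follows from (7), (8) and the concavity of $\Phi_w$. ∎

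**Proof of Lemma 4.3.** In every phase, convexity gives $(x_L,p_L)\in t_L\mathcal M_L$. Hence $(\bar x_L,\bar p_L)\in\bar t_L\mathcal M_L$. Since $\mathcal M_L$ is convex and contains $(0,0)$, the output is feasible.

Use superscripts for phases, and let $d_L^h=t_L^h-1-\varepsilon$. By Lemma 4.2, $|d_L^h|\le2DH$ and
$$
V(x^h)-\sum_Lp_L^h\ \ge\ \mathrm{Opt}-4\varepsilon+\sum_Lw_L^hd_L^h\ =\ \mathrm{Opt}-4\varepsilon+\frac{|w^{h+1}|-|w^h|}{\eta'}.
$$
We have $\eta'J=H/\varepsilon$ and $|w^1|=H$. Averaging over the phases and using the concavity of $V$,
$$
V(\bar x)-\sum_L\bar p_L\ge\mathrm{Opt}-5\varepsilon+\frac{\varepsilon}{H}\sum_Lw_L^{J+1}. \tag{9}
$$

Suppose that $\bar t_L>1+3\varepsilon$. Then the average of $d_L^h$ exceeds $2\varepsilon$. Since $|\eta'd_L^h|\le1/2$,
$$
\ln\frac{w_L^{J+1}}{w_L^1}\ge2\varepsilon\eta'J-\eta'^2J(2DH)^2=\varepsilon\eta'J=H.
$$
Therefore $\frac{\varepsilon}{H}w_L^{J+1}\ge e^H\varepsilon G(L)/n\ge G(L)$. Setting this line to $(0,0)$ lowers $V$ by at most $G(L)$, and its own term in (9) covers that loss.

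Finally, dividing the remaining lines by $1+3\varepsilon$ lowers $V$ by at most $3\varepsilon$ and does not raise payments. ∎

**Proof of Theorem 4.1.** Run the two loops with accuracy $1/\lceil10/\varepsilon\rceil$. By Lemmas 4.3 and 3.1, the resulting contract is DSIC and has utility at least $\mathrm{Opt}-\varepsilon$. It remains to bound the time needed to evaluate it.

*Local computations.* We use the following result [Grötschel et al., 1988, Chapter 6]. Consider a linear program with a finite optimum, polynomially many rows, non-negative variables, and coefficients of bounded bit length. If a violated dual constraint can be found in polynomial time whenever one exists, then optimal basic primal and dual solutions can be found in polynomial time.

Every computation on a line is such a program. This includes computing $u_{j,k}$, solving (3), and finding the menus of Appendix A. The maxima in (1) are replaced by auxiliary variables. For (3), we impose $\sum_bx'(\theta,b)=t$ for each $\theta$ and $tB_{L,k}\le p\le2tB_{L,k}$. The only exponential family of columns consists of the payment variables. The reduced cost of the column indexed by $(\theta',b,a_{-i},\omega)$ is linear in
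$$
\big(F^{(\theta,\lambda_{-i})}_{(b',a_{-i})}(\omega)\big)_{\theta,b'}.
$$
One call to the monitoring oracle for each $(\theta',b,\omega)$ therefore separates the dual.

At a profile with $G(\lambda)>0$, the exponential family consists of the columns $\nu(a)$, and the welfare oracle separates the dual. If $G(\lambda)=0$, we take $\nu=0$. In both (3) and (4), the vector $s$ enters only the right-hand side, so dual solutions give the required subgradients and supergradients.

*Simulation.* Store on each line its toll, its variables and its running sums. The two loops take
$$
\mathcal R=O(JK)=O\big(T^8\varepsilon^{-4}\log^4(n\ell/\varepsilon)\big)
$$
rounds. In each round, the new state of a line depends only on the states of the at most $nT$ lines that meet it. The final states of the $n$ lines through $\lambda$ can thus be computed recursively with $(nT)^{O(\mathcal R)}$ local computations. All procedures, including the oracles, use fixed tie-breaking. Different reports are therefore answered according to the same global solution.

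By Cramer's rule, each round multiplies the maximum bit length by at most $\mathrm{poly}(|I|/\varepsilon)$. All numbers have $(|I|/\varepsilon)^{O(\mathcal R)}$ bits, which gives the stated time.

In Appendix A, both $\nu$ and $z''$ have polynomial support, and $\mu^\lambda$ is $\nu$ plus a multiple of a product distribution. This is the required description. ∎

## C Proofs Omitted from Section 5

We use the protocol of Shamir [1992] and Shen [1992] in the following form. For a prime $q>3$, let $\mathcal P$ be the set of the $q^4$ univariate polynomials of degree at most $3$ over $\mathbb F_q$.

**Fact C.1.** *For a quantified Boolean formula $\psi$, one can efficiently compute an integer $m\le\mathrm{poly}(|\psi|)$ with the following property. For every such $q$, there is a polynomial-time predicate $\mathrm{Acc}(t,g)$ on $\mathbb F_q^m\times\mathcal P^m$, and there are polynomials $g_j^*\in\mathcal P$, depending on $t$ only through $t_1,\dots,t_{j-1}$, such that:*

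- *(a) if $\psi$ is true, then $\mathrm{Acc}(t,g^*)$ holds for every $t$;*
- *(b) if $\psi$ is false and $\mathrm{Acc}(t,g)$ holds, then some $j$ has $g_j\ne g_j^*$ and $g_j(t_j)=g_j^*(t_j)$.*

To obtain degree $3$, write the matrix of $\psi$ in conjunctive normal form. Replace the occurrences of each variable by innermost existential copies, linked to the original by a cycle of implications. Each variable then occurs at most three times, so the arithmetization has degree at most $3$ in each variable. Shen's linearization steps preserve this bound. In the protocol, $g_j$ is the $j$-th message, $g_j^*$ is the correct message, and $t_j$ is the challenge that follows. Property (b) is the usual soundness argument: the first claim is false, the last is true, and some round turns a false claim into a true one.

**Proof of Theorem 5.1.** By decreasing $\delta$, assume that $1/\delta$ is an integer. Given $\psi$, set
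$$
\kappa=\frac{16m}{\delta},\qquad k=\frac{\kappa}{\delta},\qquad n=mk,\qquad c=\frac{4}{k\kappa},\qquad\zeta=\frac{\delta}{4n}.
$$
Choose a prime $q\in[3\kappa,6\kappa]$, and put
$$
G_0=\frac{1-\zeta}{q},\qquad G_1=\frac{\zeta}{q^4},\qquad\gamma=\frac{G_1}{3\kappa G_0}\le\frac\delta4.
$$

*The instance.* There are $m$ groups of $k$ agents. Each agent has action set $\{a^\circ\}\cup\mathcal P$. Types are independent and of two kinds.

- For each $\theta\in\mathbb F_q$, the *worker* $\theta$ has probability $G_0$ and cost $c$ for every non-null action.
- For each $g\in\mathcal P$, the *impostor* $g$ has probability $G_1$ and no costs.

The outcomes are success, failure, and a signal $(i,g)$ for each agent $i$ and each $g\in\mathcal P$. Success has reward $1$, and all other outcomes have reward $0$. Signal $(i,g)$ has probability $\gamma/n$ if $i$ is a worker playing $g$, probability $1/n$ if $i$ is the impostor $g$, and probability $0$ otherwise.

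If some agent is an impostor, success has probability $0$. Otherwise, let $t_j$ be the sum of the types in group $j$. The distance from $a$ to a transcript $(g_1,\dots,g_m)$ is the number of agents who do not play the polynomial of their group. Let $\Delta$ be the smaller of $k/2$ and the least distance to a transcript accepted with $t$. Success has probability
$$
(1-\gamma)(1-1/\kappa)^{\Delta}.
$$
Failure receives the remaining probability.

A transcript at distance below $k/2$ agrees with a strict majority of every group. Thus $\Delta$ is computable in polynomial time, and the instance has polynomial size. Assumption 2.1 holds because every costly action produces a signal that no other action of that agent produces.

If a worker $i$ switches from $g$ to $a^\circ$, then $\Delta$ rises by $0$ or $1$. The signals of other agents keep their probabilities, and failure does not become less likely. Hence
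$$
F^\lambda_{(a^\circ,a_{-i})}(\omega)\ge(1-1/\kappa)F^\lambda_{(g,a_{-i})}(\omega)\qquad\text{for all }\omega\ne(i,g). \tag{10}
$$

*Lower bound on $\mathrm{Opt}$ when $\psi$ is true.* Consider agent $i$ in group $j$. If another agent reports an impostor type, recommend $a^\circ$ and pay nothing. Otherwise, the other reports determine $g_j^*$. Recommend $g_j^*$, and pay $nc/\gamma$ on signal $(i,g_j^*)$.

The agent's expected payment depends neither on his report nor on the actions of the others, and the recommendation is a best response. The contract is therefore DSIC. Each agent receives at most
$$
c+G_1c/\gamma=c(1+3\kappa G_0)\le2c
$$
in expectation, for a total of at most $2cn=\delta/2$. By Fact C.1(a), the expected reward is $(1-\zeta)^n(1-\gamma)\ge1-\delta/2$. Thus $\mathrm{Opt}\ge1-\delta$.

*Upper bound on $\mathrm{Opt}$ when $\psi$ is false.* Fix a DSIC contract with expected reward $R$ and expected payment $\Pi$. Call an agent of group $j$ *lucky* if all agents are workers and he is recommended a polynomial $g\ne g_j^*$ with $g(t_j)=g_j^*(t_j)$. Let $X$ be the number of lucky agents.

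By Fact C.1(b), $\Delta<k/2$ implies $X>k/2$. In every other case, success has probability at most $(1-1/\kappa)^{k/2}\le e^{-1/(2\delta)}\le\delta$. Hence
$$
R\le\delta+\frac2k\,\mathbb E[X]. \tag{11}
$$

Fix a line of agent $i$ in group $j$ on which all other agents are workers, and let $(x,z)$ be its menu. On this line $g_j^*$ is fixed, and $t_j$ ranges bijectively over $\mathbb F_q$ with the worker type $\theta$. Call $(\theta,g)$ a lucky pair if it makes $i$ lucky. Two distinct polynomials in $\mathcal P$ agree on at most three points, so each $g$ belongs to at most three lucky pairs.

Write the unnormalized expected payment to worker $\theta$ on recommendation $g$ as $S(\theta,g)+O(\theta,g)$, where $S$ is the part paid on signal $(i,g)$. Obedience and (10) give $S+O-c\,x(\theta,g)\ge(1-1/\kappa)O$, that is,
$$
c\,x(\theta,g)\le S(\theta,g)+O(\theta,g)/\kappa.
$$
The impostor $g$ can earn at least $S(\theta,g)/\gamma$ by reporting $\theta$. By (1), his truthful expected payment is at least
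$$
\max_\theta\frac{S(\theta,g)}{\gamma}\ge\frac1{3\gamma}\sum_{\theta:(\theta,g)\text{ lucky}}S(\theta,g).
$$
Conditionally on $\lambda_{-i}$, the expected payment to agent $i$ is therefore at least
$$
\sum_{(\theta,g)\text{ lucky}}\Big(G_0\,O(\theta,g)+\frac{G_1}{3\gamma}S(\theta,g)\Big)\ \ge\ \kappa c\sum_{(\theta,g)\text{ lucky}}G_0\,x(\theta,g),
$$
where we used $G_1/(3\gamma)=\kappa G_0$. The last sum is the conditional probability that $i$ is lucky. Averaging over $\lambda_{-i}$, summing over agents and applying (11),
$$
\Pi\ge\kappa c\,\mathbb E[X]=\frac4k\,\mathbb E[X]\ge2(R-\delta). \tag{12}
$$
Since also $\Pi\ge0$, we obtain $R-\Pi\le\delta$. ∎

**Proof of Corollary 5.1.** Use the instance above with $\delta=1/20$. If $\psi$ is true, the algorithm's contract has $R\ge1-\delta-1/4=0.7$. If $\psi$ is false, then $R-\Pi\ge-1/4$ because $\mathrm{Opt}\ge0$, and (12) gives $R\le1/4+2\delta=0.35$. Sampling types and recommendations distinguishes the two cases. Both oracles maximize functions given by circuits, so binary search with an NP oracle implements them. ∎

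## D Proofs Omitted from Section 6

**Proof of Proposition 6.1.** Let $c=1/(4\alpha)$ and $q=c^2/2$. Each agent either works or takes the null action. Work costs $c$ for agent 2. For agent 1, it costs $c$ with probability $q$ (the low type) and $1$ otherwise (the high type). The outcomes are success, with reward $1$, and failure, with reward $0$. Success has probability $1$ if both agents work, $c$ if only agent 2 works, and $0$ otherwise. Thus $\mathrm{Sw}^\alpha\ge q(1-2\alpha c)>0$.

Fix a DSIC contract, and let $x$ be the probability that the low type is told to work. His unnormalized expected payment on that recommendation is at least $cx$. Against either action of agent 2, every outcome is at least $c$ times as likely when agent 1 is idle as when he works. The high type can therefore secure $c^2x$ by reporting the low type and staying idle.

The principal's utility is the welfare minus the agents' utilities, which are non-negative. With the high type, no action profile has positive welfare, so she earns at most $-c^2x$. With the low type, welfare is zero whenever agent 1 is idle, so she earns at most $x$. Her expected utility is at most $x(q-(1-q)c^2)\le0$. The null contract earns $0$. ∎

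**Proof of Lemma 6.1.** Write $\alpha=\alpha_S$.

*Incentive compatibility.* Agents outside $S$ are never paid, so truthful reporting and the null action are optimal for them. Let $i\in S$. By Assumption 6.1, his salary does not depend on his report. Any report and action of $i$ lead to a played profile $a'=a'_S$, in which the others follow their recommendations. His utility is then the salary plus
$$
\frac1\alpha\Big(R^\lambda(a')-\alpha\sum_{j\in S}c_j^{\lambda_j}(a'_j)\Big),
$$
where $\lambda$ is the true type profile. Truthfulness and obedience maximize this expression.

*Limited liability.* Let $a$ be the recommended profile, and let $c_{-i}=\sum_{j\in S\setminus\{i\}}c_j^{\lambda_j}(a_j)$. Comparing $a$ with $a_{\{i\}}$ and using subadditivity,
$$
\alpha c_{-i}\le R^\lambda(a)-R^\lambda(a_{\{i\}})\le R^\lambda(a_{S\setminus\{i\}}).
$$
It follows that
$$
\mathrm{Sw}^{2\alpha/3}_{S\setminus\{i\}}(\lambda)\ge R^\lambda(a_{S\setminus\{i\}})-\frac{2\alpha}3c_{-i}\ge\frac\alpha3c_{-i}.
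$$
The salary in (5) is therefore at least $c_{-i}$, and every payment is non-negative.

*The principal's utility.* The linear terms in (5) leave the principal $(1-\rho)R^\lambda(a)\ge(1-\rho)Y_S$, and the last terms only benefit her. If $|S|=1$, the salary is zero. Otherwise, the salaries total at most $3\rho\,\mathrm{Sw}_S^{2\alpha/3}(\lambda)$. Each child $S'$ has $|S'|\le2|S|/3$, so $\alpha_{S'}\le2\alpha/3$. Subadditivity then gives
$$
\mathrm{Sw}_S^{2\alpha/3}(\lambda)\le\sum_{S'\text{ child of }S}\mathrm{Sw}_{S'}^{2\alpha/3}(\lambda)\le\sum_{S'\text{ child of }S}Y_{S'},
$$
which proves the bound. ∎

**Proof of Theorem 6.1.** The tree has at most $2^d$ sets of depth $d$, so the selection probabilities sum to at most $1$. The selection does not depend on reports, and each $\Gamma_S$ is DSIC and satisfies LL.

Let $d(S)$ be the depth of $S$. By Lemma 6.1, the principal's expected utility at $\lambda$ is at least
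$$
(1-2\beta)\sum_S\beta^{d(S)}\Big((1-\rho)Y_S-3\rho\sum_{S'\text{ child of }S}Y_{S'}\Big).
$$
Since $\beta(1-\rho)=3\rho$, the terms of every set other than the root cancel. What remains is
$$
(1-2\beta)(1-\rho)Y_N=(1-7\rho)Y_N=\frac{\delta}{1+\delta}\,\mathrm{Sw}_N^{7n(1+\delta)}(\lambda).
$$
Running $\Gamma_S$ takes one welfare call for the recommendation and one for each salary. Agents are excluded from a call by giving their non-null actions virtual cost $2$. ∎
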